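\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hp}{\widehat{\phi}}
\newcommand{\hf}{\widehat{f}}

\begin{document}

\title{A Short Proof of Convergence for the\\ Log-concave Martingale Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A posterior distribution for a log-concave density can be generated by repeatedly sampling from the nonparametric maximum likelihood estimate (NPMLE) and refitting it. The main theorem of Cui and Walker on this scheme says that the likelihood maximizers over a compact class converge almost surely, provided the limiting likelihood has a unique maximizer. We prove their theorem in full with a single comparison at a cluster point. Stochastic equicontinuity theory, uniform convergence of the likelihoods and strict concavity are not needed. We then give a separate argument, based on one nonnegative supermartingale, which removes both the compactness and the uniqueness assumptions. It shows that the unrestricted NPMLEs converge almost surely to a log-concave density, with an error bound that does not depend on the data.
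\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the existence of the martingale posterior distribution for a log-concave density. In the framework of Fong et al.~\cite{FHW}, which extends the Bayesian bootstrap \cite{Rubin}, the data $X_{1:N}$ are completed by simulating $X_{N+1:\infty}$ one point at a time. Cui and Walker~\cite{CW} draw each new point from the current log-concave NPMLE, which maximizes
$$
L_n(\phi)=\int\phi\,dF_n-\int e^{\phi(x)}\,dx
$$
over concave $\phi$, with $F_n$ the empirical distribution of $X_{1:n}$. A posterior draw is the limit of the fitted densities, so this limit has to be shown to exist.

The main result of \cite{CW}, Theorem 3 there, treats maximizers over a compact class. Its proof, the only one we know of, finds a Lipschitz constant for the $L_n$ and for their limit, deduces strong stochastic equicontinuity, obtains uniform convergence from Theorem 22.8 of Davidson~\cite{Davidson}, and then passes to the maximizers. Another natural tool is the continuity of the log-concave projection, Theorem 2.15 of D\"umbgen et al.~\cite{DSS}. That is a much deeper result. It does not cover a restricted class, and for the full class it requires a limit of the $F_n$ that is not a point mass. For convergence of other predictive schemes see \cite{BHW,Hilbert}, and for repeated maximum likelihood fitting in smooth parametric models see \cite{BS}.

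Our first aim is to show that the theorem follows directly from pointwise convergence, by comparing likelihoods at one cluster point. This device is classical for extremum estimators; see, for example, \cite{Hess,RW}. The contribution here is to observe that it makes the intermediate steps of \cite{CW} unnecessary. Our second aim is to treat the unrestricted NPMLE, which is what the algorithm computes. For this we follow the maximized likelihood, a single real-valued submartingale, and never form a limiting objective. To our knowledge the resulting theorem is new.

Section~\ref{sec:post} sets out the algorithm and the theory. The proof of the theorem of Cui and Walker is complete at the end of Section~\ref{sec:theory}, and the extension occupies Section~\ref{sec:free}. Section~\ref{sec:ill} illustrates the difference between the two results, and Section~\ref{sec:sum} concludes.

\section{The martingale posterior distribution}
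\label{sec:post}

The data $X_{1:N}$ are fixed and not all equal. After an affine change of variable, the smallest is $0$ and the largest is $1$. Let $\C$ be the set of continuous concave functions on $[0,1]$, with the sup norm $\|\cdot\|$. All integrals are over $[0,1]$. The following standard fact (\cite[Theorem 2.1]{DR}; see \cite[Theorem 2.2]{DSS} for tied data) serves only to define the algorithm.

\begin{theorem}
For any sample $X_{1:n}$ in $[0,1]$ containing $0$ and $1$, the function $L_n$ has exactly one maximizer $\hp_n$ in $\C$.
\end{theorem}

\noindent
Write $\hf_n=\exp\hp_n$ and $\ell_n=L_n(\hp_n)$. If $\hp_n+t\Delta\in\C$ for all small $t>0$, then differentiating $L_n(\hp_n+t\Delta)$ at $t=0$ gives, as in \cite[Theorem 2.2]{DR},
\begin{equation}\label{eq:foc}
\int\Delta\,dF_n\le\int\Delta\,\hf_n\,dx.
\end{equation}
This applies to every $\Delta\in\C$. The choices $\Delta=\pm1$ and $\Delta=\pm\hp_n$ give
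\begin{equation}\label{eq:ident}
\int\hf_n\,dx=1,\qquad \int\hp_n\,\hf_n\,dx=\int\hp_n\,dF_n=\ell_n+1.
\end{equation}

\subsection{Algorithm}

For $n=N,N+1,\ldots$, the algorithm of \cite{CW} draws $X_{n+1}$ from $\hf_n$, given $X_{1:n}$, and computes $\hf_{n+1}$ from $X_{1:n+1}$. Write $E_n$ for expectation given $X_{1:n}$. As Cui and Walker observed, (\ref{eq:foc}) implies that for $\phi\in\C$,
\begin{equation}\label{eq:sub}
E_nL_{n+1}(\phi)-L_n(\phi)=\frac{1}{n+1}\left(\int\phi\,\hf_n\,dx-\int\phi\,dF_n\right)\ge0.
\end{equation}
The same calculation holds for a bounded random $\phi\in\C$ determined by $X_{1:n}$.

\subsection{Theory}
\label{sec:theory}

Pointwise almost sure convergence of $L_n$ is a hypothesis in Theorem 3 of \cite{CW}, and is verified in their Lemma 1. We include the verification, with one null set for all $\phi$.

\begin{lemma}[Convergence of the loss functions]
\label{lem:loss}
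With probability one, $L_\infty(\phi)=\lim_nL_n(\phi)$ exists and is finite for every $\phi\in\C$.
\end{lemma}

\begin{proof}
For fixed $\phi$, the sequence $L_n(\phi)$ is a bounded submartingale by (\ref{eq:sub}). So, almost surely, $\int\phi\,dF_n$ converges for all $\phi$ in a countable dense subset of $\C$. Since $|\int\phi\,dF_n-\int\phi'\,dF_n|\le\|\phi-\phi'\|$, it is then a Cauchy sequence for every $\phi\in\C$.
\end{proof}

\noindent
The next statement is Theorem 3 of \cite{CW}. We denote the restricted maximizers by $\psi_n$ to keep them apart from the NPMLEs.

\begin{theorem}[Almost sure convergence over a compact class]
\label{thm:main}
Let $\Phi\subset\C$ be compact in the sup norm, and suppose that almost surely $L_\infty$ has a unique maximizer $\psi_\infty$ over $\Phi$. Let $\psi_n$ be any maximizer of $L_n$ over $\Phi$. Then, almost surely, $L_\infty$ is concave and $\|\psi_n-\psi_\infty\|\to0$.
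\end{theorem}

\begin{proof}
Fix a path on which Lemma~\ref{lem:loss} and the uniqueness hold. Each $L_n$ is concave, because $\exp$ is convex, and hence so is the pointwise limit $L_\infty$.

Suppose $\psi_n\to\psi\in\Phi$ along a subsequence. Along it, both $\psi_n-\psi$ and $e^{\psi_n}-e^{\psi}$ tend to zero uniformly, so $L_n(\psi_n)-L_n(\psi)\to0$. With limits taken along the subsequence,
\begin{equation}\label{eq:compare}
L_\infty(\psi)=\lim L_n(\psi_n)\ge\lim L_n(\psi_\infty)=L_\infty(\psi_\infty),
\end{equation}
and uniqueness gives $\psi=\psi_\infty$. A sequence in a compact metric space with only one cluster point converges to that point.
\end{proof}

The class $\Phi$ need not be convex, and $\psi_n$ need not be unique. The sampling rule enters only through the almost sure convergence of $L_n(\phi)$ for each fixed $\phi$, so the proof applies to any sequence in $[0,1]$ with that property.

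In \cite{CW}, an argument like (\ref{eq:compare}) is still needed at the end, to get from uniform convergence to convergence of the maximizers. The proof above makes that last step first, and all it retains from the earlier steps is that an average is bounded by a supremum.

\subsection{Theory without compactness}
\label{sec:free}

We now turn to the NPMLEs themselves. Nothing from Section~\ref{sec:theory} is used. A crude bound comes first, and it ensures that all the expectations below are finite.

\begin{lemma}[Size of the NPMLE]
\label{lem:size}
For $n\ge N$, we have $\hf_n\le4n^2$ and $\|\hp_n\|\le n\log(4n^2)$.
\end{lemma}

\begin{proof}
Let $K=\hp_n(x_0)$ be the maximum of $\hp_n$. Since $\ell_n\ge L_n(0)=-1$, we have $\sum_{i\le n}\hp_n(X_i)\ge0$ by (\ref{eq:ident}), and so $K\ge0$. The minimum of $\hp_n$ is at $0$ or $1$, and both are data points, so $\hp_n\ge-(n-1)K$. With $t=1/(2n)$, concavity gives
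$$
\hp_n\big((1-t)x_0+tx\big)\ge(1-t)K-t(n-1)K=K/2,\qquad 0\le x\le1.
$$
These points fill an interval of length $t$. Hence $te^{K/2}\le1$, that is, $K\le\log(4n^2)$.
\end{proof}

Define the Hellinger distance by $h^2(f,g)=\int(\sqrt f-\sqrt g)^2\,dx$, and put $a_n=E\ell_n$. By (\ref{eq:sub}),
$$
E_n\ell_{n+1}\ge E_nL_{n+1}(\hp_n)\ge\ell_n.
$$
So $(\ell_n)$ is a submartingale, and $a_n$ increases to some $a_\infty\le\infty$. The next lemma says that the density can move only as far as the remaining gain in likelihood allows. It is modeled on the parallelogram proof of the Hilbert space projection theorem.

\begin{lemma}[Maximal inequality]
\label{lem:max}
For $n\ge N$ and $\epsilon>0$,
$$
P\Big(\sup_{m\ge n}h^2(\hf_m,\hf_n)>\epsilon\Big)\le\frac{a_\infty-a_n}{\epsilon}.
$$
\end{lemma}

\begin{proof}
Expanding the square, and using that the midpoint of $\hp_m$ and $\hp_n$ lies in $\C$,
\begin{equation}\label{eq:mid}
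h^2(\hf_m,\hf_n)=2L_m\Big(\frac{\hp_m+\hp_n}{2}\Big)-L_m(\hp_m)-L_m(\hp_n)\le\ell_m-L_m(\hp_n).
\end{equation}
Fix $T>n$ and set
$$
Z_m=E_m\ell_T-L_m(\hp_n),\qquad n\le m\le T.
$$
This is a supermartingale by (\ref{eq:sub}). Since $E_m\ell_T\ge\ell_m$, (\ref{eq:mid}) gives $Z_m\ge h^2(\hf_m,\hf_n)\ge0$. By Ville's maximal inequality for nonnegative supermartingales,
$$
P\Big(\max_{n\le m\le T}Z_m>\epsilon\Big)\le\frac{EZ_n}{\epsilon}=\frac{a_T-a_n}{\epsilon}.
$$
Now let $T\to\infty$.
\end{proof}

\noindent
The deterministic bound in (\ref{eq:mid}) is known; it also follows from \cite[Remark 2.3]{DSS}.

If the NPMLEs were confined to a compact class, $a_\infty$ would trivially be finite. To show that it is finite regardless, we use a sum of likelihood ratios, as in Shtarkov's work on universal coding \cite{Shtarkov}, together with upper brackets of the kind used in \cite{WS}.

\begin{lemma}[Total gain in likelihood]
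\label{lem:gain}
There is an absolute constant $C$ such that $a_\infty-a_n\le Cn^{-1/2}\log^2n$ for all $n\ge N$.
\end{lemma}

\begin{proof}
Put $m=2n\ge4$. We first bound $\hf_m$ by a member of a small nonrandom family. Define levels $t_j=m^{-1}(1+m^{-1/2})^j$ for $0\le j\le J$, where $J=O(\sqrt m\log m)$ is the first index with $t_J\ge4m^2$. Cut $[0,1]$ into $m^3$ equal cells. On each cell, let $g^*$ be the smallest level that is at least the supremum of $\hf_m$ there. By Lemma~\ref{lem:size} such a level exists, and by unimodality the oscillations of $\hf_m$ on the cells sum to at most $8m^2$. Thus $g^*\ge\hf_m$ and
$$
\int g^*\,dx\le(1+m^{-1/2})(1+8/m)+1/m\le1+8m^{-1/2}.
$$
The function $g^*$ is determined by the $J$ sets $\{g^*>t_j\}$, $j<J$. By unimodality each is a possibly empty run of consecutive cells, for which there are at most $m^6$ choices. So the set $\G$ of all possible $g^*$ has at most $m^{6J}$ members.

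Now let
$$
W=\sum_{g\in\G}\ \prod_{i=n}^{m-1}\frac{g(X_{i+1})}{\hf_i(X_{i+1})}.
$$
Since $X_{i+1}$ has conditional density $\hf_i>0$, successive conditioning gives
$$
EW=\sum_{g\in\G}\Big(\int g\,dx\Big)^n\le m^{6J}(1+8m^{-1/2})^n=\exp\{O(\sqrt n\log^2n)\}.
$$
In the other direction, keep only the term $g=g^*$. By (\ref{eq:ident}) and $L_n(\hp_m)\le\ell_n$,
$$
\log W\ge\sum_{i=n}^{m-1}\big\{\hp_m(X_{i+1})-\hp_i(X_{i+1})\big\}
\ge2n(\ell_m+1)-n(\ell_n+1)-\sum_{i=n}^{m-1}\hp_i(X_{i+1}).
$$
By (\ref{eq:ident}) again, $E\hp_i(X_{i+1})=a_i+1\le a_m+1$. Hence $n(a_{2n}-a_n)\le E\log W\le\log EW$, by Jensen's inequality, and so $a_{2n}-a_n=O(n^{-1/2}\log^2n)$. All the implied constants are absolute. Summing over $n,2n,4n,\ldots$ completes the proof.
\end{proof}

\begin{theorem}[Almost sure convergence of the NPMLE]
\label{thm:free}
Almost surely, $\hf_n$ converges in Hellinger distance to a log-concave probability density $\hf_\infty=\exp\hp_\infty$, and $\hp_n\to\hp_\infty$ uniformly on compact subsets of the interior of $\{\hf_\infty>0\}$. With $C$ as in Lemma~\ref{lem:gain}, for all $n\ge N$ and $\epsilon>0$,
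\begin{equation}\label{eq:rate}
P\big(h^2(\hf_\infty,\hf_n)>\epsilon\big)\le\frac{C\log^2n}{\epsilon\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
The Hellinger diameter of $\{\hf_m:m\ge n\}$ decreases in $n$, and tends to zero in probability by Lemmas~\ref{lem:max} and~\ref{lem:gain}. It therefore tends to zero almost surely. By completeness of $L^2$, the functions $\hf_n^{1/2}$ converge to some nonnegative $f^{1/2}$ of norm one. So $f$ is a density, and the same two lemmas give (\ref{eq:rate}) with $\hf_\infty=f$.

Fix such a path and a subsequence converging to $f$ almost everywhere. Let $\hp_\infty$ be the pointwise lower limit of $\hp_n$ along it, so that $\exp\hp_\infty=f$ almost everywhere. The set $\{\hp_\infty>-\infty\}$ is an interval of positive length, on which $\hp_\infty$ inherits the concavity inequality. A value $+\infty$ would spread to the whole interior of this interval, so none occurs, and $\exp\hp_\infty$ is a log-concave version of $f$.

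Finally, every subsequence of $(\hp_n)$ has a further subsequence converging to $\hp_\infty$ almost everywhere. Finite concave functions on an open interval that have finite limits on a dense subset converge uniformly on compact subsets \cite[Theorem 10.8]{Rock}. This gives the remaining assertion.
\end{proof}

\noindent
Theorem 4 of \cite{CW} now holds without its hypotheses.

\begin{theorem}[Asymptotic exchangeability]
As $n\to\infty$, the sequence $(X_{n+1},X_{n+2},\ldots)$ converges in distribution to an exchangeable sequence.
\end{theorem}

\begin{proof}
By \cite[Lemma 8.2(b)]{Aldous}, it is enough that the conditional law of $X_{n+1}$ given $X_{1:n}$ converges weakly, almost surely, to a random probability measure. This holds because $\int|\hf_n-\hf_\infty|\,dx\le2h(\hf_n,\hf_\infty)\to0$.
\end{proof}

\section{Illustrations}
\label{sec:ill}

\subsection{Leaving a compact class}

No fixed compact class contains all the NPMLEs almost surely. To see this, consider the event that $X_{N+1},\ldots,X_n$ all fall in $[0,1/n]$. It has positive probability, because each $\hf_i$ is positive on $[0,1]$. On this event, $\phi(x)=\log n-nx$ satisfies $L_n(\phi)\ge\log n-N-2$, and so
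$$
\|\hp_n\|\ge\ell_n+1\ge\log n-N-1.
$$
A compact $\Phi$ is bounded, so $P(\hp_n\notin\Phi)>0$ for all large $n$. Thus the $\psi_n$ of Theorem~\ref{thm:main} cannot be identified with the output of the algorithm, which is the reason for proving Theorem~\ref{thm:free}.

\subsection{Stopping the algorithm}

In practice the algorithm stops at a finite sample size $M$. Taking $n=M$ in (\ref{eq:rate}) shows that the Hellinger error from stopping is $O_P(M^{-1/4}\log M)$. Taking $n=N$ shows that a posterior draw lies within $O_P(N^{-1/4}\log N)$ of the NPMLE of the observed data. Both bounds hold uniformly over data sets, since $h$ is unchanged by the initial rescaling.

\section{Summary and discussion}
\label{sec:sum}

The convergence theorem of Cui and Walker follows from pointwise convergence of the likelihood and the comparison (\ref{eq:compare}). For the unrestricted algorithm, the supermartingale in Lemma~\ref{lem:max} reduces existence of the posterior to boundedness of the numbers $E\ell_n$, and a counting argument bounds them.

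For the unrestricted NPMLE we do not claim convergence of the log-densities up to the endpoints of $[0,1]$. We also do not expect (\ref{eq:rate}) to be sharp, since the count in Lemma~\ref{lem:gain} uses only unimodality and a bound on the height.

\end{document}
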